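# The Price of Unknown Change Points in Online Control: Zero-Mean versus Adversarial Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an online controller loses by not knowing when its plant changes. The plants have fading memory, and the controller receives output, disturbance and cost feedback. Changes, disturbances and costs are arbitrary but fixed in advance, and the costs are bounded and Lipschitz in the noise-free output.

For zero-mean sub-Gaussian sensor noise, we give a general conversion based on change point detection. It takes any controller with regret $n^\alpha$, $1/2\le\alpha\le1$, on a finite class of time-invariant models under Gaussian noise. It returns a controller with regret $\widetilde{\mathcal O}(\Gamma_T^{1-\alpha}T^\alpha)$ under $\Gamma_T\ge1$ changes, without knowing $\Gamma_T$. The hidden factor is polynomial in the memory, the Lipschitz constant, $\log T$ and the logarithm of the number of models. Plants may be nonlinear and costs nonconvex. For stable linear systems with convex costs, the regret is $\widetilde{\mathcal O}(\sqrt{T(1+\Gamma_T+P_T)})$ against disturbance action policies of path length $P_T$. The controller is not computationally efficient.

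For bounded adversarial sensor noise, no such conversion exists when $1/2\le\alpha<2/3$. In particular, there are linear plants with a fixed convex cost whose time-invariant regret is $\mathcal O(\sqrt n)$ at every horizon $n$, while one change forces regret $\widetilde\Omega(T^{3/5})$.

## I. Introduction

Online control judges a learning controller by its regret, the excess of its cost over that of a benchmark policy chosen in hindsight. Unlike in classical adaptive control, the costs and disturbances may be arbitrary sequences. For time-invariant linear plants with convex costs, the known bounds are $\widetilde{\mathcal O}(\sqrt T)$ for a known plant [2], $\widetilde{\mathcal O}(T^{2/3})$ for an unknown plant [3], [4], and $\widetilde{\mathcal O}(\sqrt T)$ for an unknown plant with stochastic disturbances [5].

Time-varying plants have been treated one setting at a time. Minasyan et al. [6] bound the regret by $T^{2/3}$ plus a variability term. Luo et al. [7] obtain $\widetilde{\mathcal O}(\sqrt{\Gamma_TT})$ for a fixed quadratic cost and stochastic disturbances. Logarithmic regret is possible in minimum-variance control if the changes are detectable and well separated [8]. Muthirayan et al. [1] combine disturbance feedback with change point detection. Given $\Gamma_T$, they obtain $\widetilde{\mathcal O}(\sqrt{T(1+P_T)}+\Gamma_T^{1/5}T^{4/5})$ for linear systems that have either matched disturbances and noiseless state measurements, or linear costs. They ask which system, information and cost structures permit low regret under many changes.

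General reductions exist in bandit and reinforcement learning. The reduction of Wei and Luo [9] needs a learner that reports an optimistic estimate of the optimal reward, and it needs mean rewards that are nearly constant between changes. That of [10] needs detectable, separated changes. Zhang [11] adapts to an unknown number of switches in adversarial multi-armed bandits. These results do not cover plants with memory under adversarial costs. There, a rise in cost is no evidence of a change, a controller cannot be paused and resumed, and the benchmark is not optimal at each step.

A controller that is told the change times can simply restart a time-invariant design at each of them. We therefore ask *whether the same regret is attainable without being told.*

**Contribution:** With disturbance feedback and an environment fixed in advance, the answer depends on the sensor noise.

- *Zero-mean noise.* The answer is yes for every problem class of Section II and every rate of at least $\sqrt n$, up to the factor described in the abstract (Theorem 1). No dwell time, minimum change size, excitation condition or optimism is needed.
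- *Linear systems.* For stable linear systems with zero-mean noise, general convex costs and unmatched disturbances, we obtain $\widetilde{\mathcal O}(\sqrt{T(1+\Gamma_T+P_T)})$ without knowing $\Gamma_T$ or $P_T$ (Corollary 1). Slow drift is covered as well.
- *Adversarial noise.* The answer can be no, even for two known linear plants and one change (Theorem 2). Thus Theorem 1 does not extend to the bounded adversarial noise allowed in [1].

We build on several earlier ideas. Random tests at many time scales come from [12], [9]. Following simulated trajectories at a switching cost is developed for known plants in [13]. The lower bound uses the multi-scale random walk of [16]. The main new step is to run the given controller only in simulation, on a median of the surviving models, and to use these simulations both as benchmarks and as probes.

*Notation:* Intervals consist of integers, $u_{a:b}=(u_a,\dots,u_b)$, and $\mathrm{TV}$ is total variation distance. Norms are Euclidean for vectors and Frobenius for matrices, unless marked $\|\cdot\|_2$. The notation $\mathcal O(\cdot)$ hides absolute constants. All maps are assumed measurable.

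## II. Problem Formulation

At time $t$ the controller chooses an input $u_t\in\mathcal U$. The plant and the sensor produce

$$z_t=F_t(u_{1:t})\in\mathbb R^p,\qquad y_t=z_t+e_t. \tag{1}$$

The controller pays $c_t(z_t,u_t)$. It then observes $y_t$, the disturbance $w_t$ and the function $c_t$. The maps $F_t$ include the effect of the disturbances. The sequences $F_t,w_t,c_t$ are fixed before the episode and unknown to the controller. The regret against a benchmark input sequence $v_{1:T}$ is

$$R_T(v)=\sum_{t=1}^T\big[c_t(z_t,u_t)-c_t(F_t(v_{1:t}),v_t)\big].$$

**Assumption 1 (Cost Functions).** Each $c_t:\mathbb R^p\times\mathcal U\to[0,1]$ is $L$-Lipschitz in its first argument.

**Assumption 2 (Noise).** Conditionally on the past and on $u_t$, we have $\mathbb E\,e^{\langle\lambda,e_t\rangle}\le e^{\|\lambda\|^2/2}$ for all $\lambda\in\mathbb R^p$.

Fix a memory length $h\ge1$ and a known finite set $\mathcal F$ of time-invariant models. A model $f$ predicts the output $f[u]_t=f(u_{t-h:t},w_{t-h:t})$, with arbitrary fixed values of $u_t,w_t$ for $t\le0$. Infinite model classes are handled by taking a net. The *core* $I^\circ$ of an interval $I$ is $I$ without its first $h$ points.

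**Definition 1 (Problem Class).** A *record* is a tuple $(f;(w_t,c_t,v_t)_{t\in I})$, where $f\in\mathcal F$, $I$ is an interval, and the costs satisfy Assumption 1. A *problem class* $\mathcal C$ is any set of records closed under time shifts and under restriction to subintervals.

The class encodes the structure of the problem. For example, it may require convex costs and require $v$ to come from a given family of policies.

**Definition 2 (Base Controller).** A *rate* is a function $r:[1,\infty)\to[1,\infty)$ such that $r(n)/\sqrt n$ is nondecreasing and $r(n)/n$ is nonincreasing. Controllers $(\mathcal A_n)_{n\le T}$ form a *base controller for $\mathcal C$ with rate $r$ and failure probability $\delta_0$* if the following holds for every record in $\mathcal C$ with $|I^\circ|\le n$.

Run $\mathcal A_n$ on $I$. Show it $(w_t,c_t)$ throughout, and on $I^\circ$ only show it $f[u]_t$ plus independent standard Gaussian noise. Then, with probability at least $1-\delta_0$,

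$$\sum_{\tau\in I^\circ,\ \tau\le t}\big[c_\tau(f[u]_\tau,u_\tau)-c_\tau(f[v]_\tau,v_\tau)\big]\le r(n)\quad\text{for all }t\in I^\circ.$$

The first $h$ steps are a warm-up. They express that the plant need not start at rest. Note that every rate is subadditive and at least $\sqrt n$.

**Definition 3 (Admissible Interval).** Given a benchmark $v$, an interval $I$ is *admissible* if its core is empty, or if some $f$ satisfies $(f;(w_t,c_t,v_t)_{t\in I})\in\mathcal C$ and

$$\sum_{t\in I^\circ}\varepsilon_t^2\le1,\qquad \varepsilon_t:=\sup_u\|F_t(u_{1:t})-f[u]_t\|. \tag{2}$$

**Remark 1 (Assumptions).** Condition (2) leaves room for transients after a change, truncation of the memory, discretization of the models and slow drift. Costs are charged on the noise-free output. If they are charged on $y_t$ and the noise is i.i.d. with a known law, replace $c_t(z,u)$ by $\mathbb E\,c_t(z+e,u)$. This preserves expected regret.

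## III. Online Learning Control Algorithm

The algorithm keeps a set $\mathcal S\subseteq\mathcal F$ of surviving models. Time is divided into *epochs*, and each epoch into *phases*. A phase has a start time $t_0$, a nominal length $N$ that is a power of two, and a nominal interval $H=[t_0,t_0+N-1]$. It may end early. Each phase uses fresh randomness.

**Definition 4 (Parameters).** For a confidence level $\delta\in(0,1)$, set

$$\Lambda=\Big\lceil h+L+\log_2\frac{10T|\mathcal F|}{\delta}\Big\rceil,\qquad \beta=20\Lambda,\qquad \bar r=K_1\Lambda^2r,\qquad \pi_n=\frac{r(N)}{36\Lambda^2N\,r(n)}.$$

Here $K_1$ is a large absolute constant.

**A. Simulation.** At the start of a phase, let $g$ be the pointwise, coordinatewise median of the models in $\mathcal S$. It need not belong to $\mathcal F$, and it stays fixed during the phase.

For each launch time $s-h\in H$ and each power of two $n\in[h,N]$, start $3\Lambda$ independent *copies* of $\mathcal A_n$. Such a copy $i$ has scale $n$, lifetime $[s-h,s+n-1]$ and inputs $u^i_t$. It receives the true $(w_t,c_t)$. From time $s$ it also receives the fictitious outputs $g[u^i]_t$ plus simulated Gaussian noise. Outside its lifetime it outputs a fixed default input. We add one copy that always outputs the default. The loss of copy $i$ is

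$$\ell_{t,i}=c_t(g[u^i]_t,u^i_t).$$

**B. Online Optimization.** Lemma 2 computes a distribution $p_t$ over the copies before step $t$, and a number $b_t\in[0,3]$ after it. For every interval $J\subseteq H$ and every copy $i$, these satisfy

$$\langle p_t,\ell_t\rangle+h\,\mathrm{TV}(p_t,p_{t+1})\le b_t,\qquad \sum_{t\in J}(b_t-\ell_{t,i})\le K_0\Lambda^2\sqrt{|J|}, \tag{3}$$

with $K_0$ an absolute constant. Thus $b_t$ is a cost that can be attained if $g$ is correct, and that no copy beats by much on any interval.

**C. Probing.** Mark each copy of scale $n$ independently with probability $\pi_n$. A marked copy is *active* from its launch to the end of its lifetime. It stops being active earlier, just after time $t\ge s$, if

$$\sum_{\tau=s}^t(\ell_{\tau,i}-b_\tau)>3\bar r(n). \tag{4}$$

Order the copies by launch time, breaking ties in a fixed way. If some copy is active at time $t$, let $q_t$ be the point mass on the last active copy in this order. Otherwise let $q_t=p_t$. Lemma 3 draws $i_t$ from the support of $q_t$ with few switches, and the controller applies $u_t=u^{i_t}_t$.

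**D. Change Point Detection.** Let $\mathcal L_J(f)=\sum_{t\in J}\|y_t-f[u]_t\|^2$. After step $t$, remove $f'$ from $\mathcal S$ if

$$\mathcal L_J(f')>\min_{f\in\mathcal F}\mathcal L_J(f)+\beta\quad\text{for some interval }J\subseteq[t_0,t]. \tag{5}$$

> **Algorithm 1: Online Control with Simulated Probes**
>
> 1. Start an epoch: set $\mathcal S=\mathcal F$ and $N=1$.
> 2. Start a phase: compute $g$, mark the copies, and run steps A–D.
> 3. End the phase when at least a third of the models present at its start have been removed, or after $N$ steps. If the first condition did not occur, double $N$.
> 4. If $\mathcal S$ is empty, declare a change and go to 1. Otherwise go to 2.

Within a phase, the measured outputs affect only the time at which the phase ends. To see why the probes work, suppose the benchmark does much better than $b_t$ on some interval. The base controller, run on the true plant, would do nearly as well as the benchmark. By (3), its copy run on $g$ does not. Hence the copy must visit inputs on which $g$ is wrong, and replaying those inputs on the plant exposes the error.

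**Main Result:**

**Theorem 1 (Zero-Mean Noise).** Let Assumptions 1 and 2 hold, and let $\mathcal C$ have a base controller with rate $r$ and failure probability $1/8$. Then there is a controller, depending only on $\mathcal F$, the base controller, $r,h,L,T$ and $\delta$, with the following property.

For every environment, every benchmark $v$, and every partition of $[1,T]$ into admissible intervals $I_0,\dots,I_\Gamma$, with probability at least $1-\delta$,

$$R_T(v)\le\mathcal O(\Lambda^{14})\sum_{i=0}^\Gamma r(|I_i|)\le\mathcal O(\Lambda^{14})\,(\Gamma+1)\,r\Big(\frac{T}{\Gamma+1}\Big).$$

The controller is Algorithm 1 applied twice. The first application raises the confidence of the base controller. The proof is in Appendices A and B. We have not optimized the power of $\Lambda$.

**Remark 2 (Optimality).** The sum $\sum_ir(|I_i|)$ is the bound obtained by restarting the base controller at the true change times.

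Conversely, suppose that for each $n$ some distribution on records with $|I^\circ|=n$ forces expected regret $\underline r(n)$ in the setting of Definition 2. Concatenate independent such records, with zero output during each warm-up. Then every controller, even one told the change times, has expected regret at least $\sum_i(\underline r(|I_i|-h)-h)$.

Some restrictions are known to be needed already in bandits. Logarithmic rates do not survive changes [17], and adapting to an unknown number of switches fails if the environment reacts to the learner [18].

### A. Disturbance Action Control of Linear Systems

Consider the system of [1],

$$x_{t+1}=A_tx_t+B_tu_t+B_{t,w}w_t,\qquad z_t=C_tx_t,\qquad x_1=0. \tag{6}$$

Let $\Gamma_T$ be the number of changes of $(A_t,B_t,B_{t,w},C_t)$, and let $V_T$ be the total variation of this sequence. A disturbance action control (DAC) policy applies $v_t=\sum_{k=1}^hM_t^{[k]}w_{t-k}$. Its path length is $P_T=\sum_t\|M_{t+1}-M_t\|$.

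**Corollary 1 (Linear Systems).** Let Assumption 2 hold. Suppose that, for known $\kappa\ge1$ and $\gamma\in(0,1)$:

- the norms of $B_t,B_{t,w},C_t,w_t$ are at most $\kappa$;
- $\|A_{t+k-1}\cdots A_t\|_2\le\kappa(1-\gamma)^k$ for all $t$ and $k$;
- the costs are convex, with subgradients of norm at most $\kappa\max\{1,\|z\|+\|u\|\}$.

Take $h=\lceil\gamma^{-1}\ln T\rceil$. There is a controller that knows none of $\Gamma_T,V_T,P_T$ and that, against any DAC policy with $\|M_t^{[k]}\|\le\kappa$, satisfies

$$R_T\le\widetilde{\mathcal O}\Big(\sqrt{T(1+P_T)}+\min\big\{\sqrt{\Gamma_TT},\ V_T^{1/3}T^{2/3}\big\}\Big)$$

with probability at least $1-\delta$. Here $\widetilde{\mathcal O}$ hides a polynomial in $\kappa$, $1/\gamma$, the dimensions and $\log(T/\delta)$.

The proof is in Appendix C.

**Remark 3 (Best Switching Policy).** Against a DAC policy that switches only when the plant does, the bound is $\widetilde{\mathcal O}(\sqrt{(1+\Gamma_T)T})$. This rate is optimal among controllers whose inputs lie in the range $[-U,U]$ of the scalar DAC policies.

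To see this, take $z_t=\theta_{t-1}u_{t-1}$, $c_t=z$, $w_t=1$ and Gaussian noise. Redraw $\theta=\pm1/(4U\sqrt n)$ every $n$ steps. Over one block, the two signs have Kullback–Leibler divergence at most $1/8$. Each block therefore costs $\Omega(\sqrt n)$.

## IV. An Example with Adversarial Sensor Noise

We now replace Assumption 2 by the noise model of [1], in which $e_t$ is an arbitrary bounded sequence. Consider (6) with $A_t=0$, $B_{t,w}=0$, $C_t=I$, $w_t=1$ and

$$B_t=(\theta_t,1)^\top,\qquad u_t\in[0,1],\qquad c(z,u)=z^{(1)}+|u-z^{(2)}|. \tag{7}$$

Only the first output is noisy, and $|e_t|\le1$. The cost at time $t$ is $\theta_{t-1}u_{t-1}+|u_t-u_{t-1}|$, with $u_0=0$. Since it is linear in the noisy coordinate, charging it on $y_t$ gives the same regret.

The gain $\theta_t$ takes one of two known values, $\epsilon>0$ or $-\Delta<0$. The benchmark is the best input in $[0,1]$ that is constant between changes. This is a switching DAC policy.

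**Theorem 2 (Adversarial Noise).** Fix $\alpha\in[1/2,2/3)$ and $d<1$, and put

$$\alpha'=\frac{2-\alpha}{4-3\alpha}>\alpha.$$

For all large $T$ and all $1\le\Gamma\le T^d$, there are values $\epsilon,\Delta$ for which (7) has the following properties.

1. If $\theta$ is constant, then for every horizon $n$ and every $\delta\le1/2$, some controller has regret $\mathcal O(n^\alpha\log(1/\delta))$ on all prefixes with probability at least $1-\delta$. This holds under any bounded noise sequence fixed in advance, and also under standard Gaussian noise.
2. For every controller, even one that knows $\Gamma$, there are a gain sequence with at most $\Gamma$ changes and a bounded noise sequence, both fixed in advance, on which the expected regret is $\Omega(\Gamma^{1-\alpha'}T^{\alpha'}/\log^3T)$. Regret $\mathcal O(\Gamma^{1-\alpha'}T^{\alpha'})$ is achievable.

The proof is in Appendix D.

For $\alpha=1/2$ and one change, a controller told the change time has regret $\widetilde{\mathcal O}(\sqrt T)$. By Theorem 1, after rescaling the cost, so does an uninformed controller under zero-mean noise. Under adversarial noise, every uninformed controller suffers $\widetilde\Omega(T^{3/5})$.

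The cause is that adversarial noise conceals the gain unless the input moves, and the memory of the plant makes movement costly. A time-invariant controller either tests once or, on a short horizon, plays the cautious input $u=1$. With a possible change, the controller must either keep testing or stay cautious throughout.

## V. Conclusion

With measured disturbances and zero-mean sensor noise, unknown change points cost only a factor polynomial in $\Lambda$, for every problem class considered here and every rate of at least $\sqrt n$. With adversarial sensor noise, they can raise the regret exponent.

Three questions remain open. Algorithm 1 enumerates the models, and we do not give an efficient version. We do not know whether $\alpha'$ is the worst exponent possible under adversarial noise. Finally, Theorem 1 does not cover unmeasured disturbances or unstable plants.

## Appendix A: Online Optimization with Switching Costs

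"With high probability" means with probability at least $1-2^{-\Lambda}$. Note that $2^{-\Lambda}\le\delta/(10T)$.

In this appendix there are $N\le T$ steps and $e^{\mathcal O(\Lambda)}$ experts. Their losses $\ell_{t,i}\in[0,1]$ are fixed in advance and revealed after each step. Lemma 1 follows [19], [15]. A guarantee like Lemma 2 is due to [14], and our proof uses updates in the style of [20], [21].

**Lemma 1.** There is an online selection rule such that, with high probability, on every prefix, both the regret against each expert and the number of switches are $\mathcal O(\Lambda^2\sqrt N)$.

*Proof.* Give each expert an independent exponential bonus with mean $\sqrt N$. Follow the expert with the least cumulative loss minus bonus. By memorylessness, the leader changes at a given step with probability at most $1/\sqrt N$.

Once the leader has changed $\lceil2\sqrt N\rceil$ times, restart with zero totals and new bonuses. By Markov's inequality, each run is the last with conditional probability at least $1/2$. So, with high probability, there are $\mathcal O(\Lambda)$ runs and all bonuses are $\mathcal O(\Lambda\sqrt N)$. By the be-the-leader inequality, the regret on a prefix of a run is at most the number of leader changes plus the largest bonus. ∎

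**Lemma 2.** There is a deterministic online rule producing $p_t$ and $b_t\in[0,3]$ that satisfy (3).

*Proof.* Consider the $K$ pairs $a=(i,\eta_a)$, where $i$ is an expert and $\eta_a=2^{-k}/(4h)$ with $0\le k\le\lceil\log_2N\rceil$. Put $\epsilon_0=1/(2hN^2K)$ and $\nu_{1,a}=1/K$. Define

$$\bar p_{t,a}\propto\eta_a\nu_{t,a},\qquad \lambda_{t,a}=\ell_{t,i}+2h\eta_a,\qquad x_{t,a}=\langle\bar p_t,\lambda_t\rangle-\lambda_{t,a},$$

$$\nu_{t+1,a}=\nu_{t,a}(1+\eta_ax_{t,a})+\epsilon_0.$$

Let $p_t$ be the marginal of $\bar p_t$ on the experts, and let $b_t=\langle\bar p_t,\lambda_t\rangle+1/N$.

We have $|x_{t,a}|\le2$ and $\sum_a\eta_a\nu_{t,a}x_{t,a}=0$. So the total weight stays in $[1,2]$, and each weight lies in $[\epsilon_0,2]$.

For nonnegative vectors $\xi,\xi'$, the total variation distance between their normalizations is at most $\|\xi-\xi'\|_1/\|\xi\|_1$. The step sizes differ by a factor of at most $2N$. Hence

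$$\mathrm{TV}(p_t,p_{t+1})\le\frac{\sum_a\eta_a(2\eta_a\nu_{t,a}+\epsilon_0)}{\sum_a\eta_a\nu_{t,a}}\le2\sum_a\bar p_{t,a}\eta_a+\frac1{hN}.$$

This gives the first inequality in (3).

Next, $\prod_{t\in J}(1+\eta_ax_{t,a})\le2/\epsilon_0$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\sum_{t\in J}(b_t-\ell_{t,i})\le(2h+4)\eta_a|J|+\frac{\ln(2/\epsilon_0)}{\eta_a}+1.$$

Choosing $\eta_a$ within a factor of two of $1/(4h\sqrt{|J|})$ gives the second inequality. ∎

**Lemma 3.** Let the distributions $q_t$ be fixed in advance, with $q_t$ revealed before step $t$, and put $q_0=q_1$. One can choose $i_t\in\operatorname{supp}q_t$ online, with $i_0=i_1$, so that with high probability, for all $t$,

$$\sum_{\tau\le t}\big(\ell_{\tau,i_\tau}+h\mathbf 1[i_\tau\ne i_{\tau-1}]\big)\le\sum_{\tau\le t}\big(\langle q_\tau,\ell_\tau\rangle+h\,\mathrm{TV}(q_{\tau-1},q_\tau)\big)+\mathcal O(\Lambda^3\sqrt N).$$

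*Proof.* Draw $N$ independent paths with marginals $q_\tau$, using maximal couplings between consecutive steps. For each path, the left side has expectation equal to the sum on the right. By Hoeffding's inequality, its average over the paths exceeds that sum by $\mathcal O(h\sqrt{N\Lambda})$ at most, for all $t$, with high probability.

Apply Lemma 1 with the paths as experts. The loss of a path is its summand on the left, divided by $h+1$. Each switch between paths adds at most $h$. ∎

## Appendix B: Proof of Theorem 1

**Proposition 1.** Run Algorithm 1 with a base controller of rate $r$ and failure probability $e^{-\iota}/4$. Let $T'\le T$, and fix a partition of $[1,T']$ into admissible intervals $I_i$. Suppose that either

- (a) $\iota=32\beta$, or
- (b) $\iota=\ln2$ and the partition has one interval.

Then $R_{T'}(v)\le\mathcal O(\Lambda^7)\sum_ir(|I_i|)$ with probability at least $1-\delta$.

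*Proof of Theorem 1 from Proposition 1.* Construct a new base controller as follows. It applies default inputs during the warm-up. It then runs Algorithm 1 on the given base controller, with confidence level $\delta'=e^{-32\beta}/(4T)$. The corresponding parameter is $\Lambda'=\mathcal O(\Lambda)$.

Every prefix of the core of a record is admissible, because $\mathcal C$ is closed under restriction. By case (b) and a union bound over prefixes, the new base controller has rate $\mathcal O(\Lambda^7)r$ and failure probability $e^{-32\beta}/4$. Case (a), applied to it, gives the first bound. The second follows from $r(n)\le(1+n/m)r(m)$ with $m=T/(\Gamma+1)$. ∎

We now prove Proposition 1. All intervals are truncated at $T'$. Refine the partition into *cells*: the cores $I_i^\circ$, and a singleton for each remaining time. Each core $Q$ has a model $f$ from Definition 3.

Since $\iota\le640\Lambda$, we can choose $K_1$ so that

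$$r(n)+L\sqrt{n\iota}\le\bar r(n)/3,\qquad \max\{K_0,1\}\,\Lambda^2\sqrt n\le\bar r(n)/3. \tag{8}$$

### Detection

**Lemma 4.** With probability at least $1-\delta/10$, the following holds for every interval $J$ inside a core with model $f$, and every $f'\in\mathcal F$:

$$\mathcal L_J(f')-\mathcal L_J(f)\ge\tfrac12X_J(f')-\beta,\qquad X_J(f'):=\sum_{t\in J}\|f'[u]_t-f[u]_t\|^2. \tag{9}$$

On this event:

- (i) each core meets at most two epochs;
- (ii) if a phase starts at $t_0$ and $X_{Q\cap[t_0,t]}(g)>16\beta$ for a core $Q$, then the phase has ended by time $t$.

*Proof.* Write $D_t=f'[u]_t-f[u]_t$, $m_t=z_t-f[u]_t$ and $X=X_J(f')$. The left side of (9) equals $X-2\sum_J\langle D_t,e_t+m_t\rangle$. By (2),

$$2\sum_J\langle D_t,m_t\rangle\le2\sqrt X\le X/4+4.$$

By Assumption 2, $\exp(\frac14\sum_J\langle D_t,e_t\rangle-X/32)$ has mean at most one. So $2\sum_J\langle D_t,e_t\rangle\le X/4+16\Lambda$, except with probability $e^{-2\Lambda}$. A union bound over $J$ and $f'$ proves (9).

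By (9), test (5) never removes $f$ using an interval inside its core. An epoch that starts in the core therefore cannot end in it. This proves (i).

For (ii), let $J=Q\cap[t_0,t]$, and let $\mathcal S$ be the set at the start of the phase. At each time and in each coordinate, at least half of the models in $\mathcal S$ are at least as far from $f$ as the median $g$ is. For $f'\in\mathcal S$, let $Y(f')$ be the part of the sum $X_J(g)$ contributed by the times and coordinates at which $f'$ has this property.

Then $Y(f')\le\min\{X_J(f'),X_J(g)\}$, and the average of $Y$ over $\mathcal S$ is at least $X_J(g)/2$. Hence at least a third of $\mathcal S$ satisfies $X_J(f')\ge X_J(g)/4>4\beta$. By (9), test (5) removes all of these models. ∎

### The cost of probing

Fix a phase and condition on the history before it. The inputs on all of $H$ are determined by the fixed sequences $(w_t,c_t)$ and the phase's own randomness. We can therefore analyze them on all of $H$, whether or not the phase ends early.

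There are at most $\Lambda$ scales, and $r(N)/N\le r(n)/n$. So, for any $t$,

$$\mathbb E\,\#\{\text{marked copies whose lifetime meets }[t-h,t]\}\le\sum_n3\Lambda\,\pi_n(n+2h)\le\tfrac14. \tag{10}$$

**Lemma 5.** With probability at least $1-3\cdot2^{-\Lambda}$, for all $t\in H$,

$$\sum_{\tau=t_0}^t\big[c_\tau(g[u]_\tau,u_\tau)-b_\tau\big]\le\mathcal O(\Lambda^2)\,\bar r(N).$$

*Proof.* By (10) and a Chernoff bound, with high probability only $\mathcal O(\Lambda)$ marked copies are alive at any time. Let $n_i$ be the scale of copy $i$. The sum $\sum_{i\text{ marked}}\bar r(n_i)/\bar r(N)$ has independent terms in $[0,1]$ and mean at most $1/12$. So it too is $\mathcal O(\Lambda)$ with high probability.

Let $\hat\ell_\tau$ be the loss of the last active copy, or $b_\tau$ if none is active. By the first inequality in (3),

$$\sum_{\tau\le t}\big(\langle q_\tau,\ell_\tau\rangle+h\,\mathrm{TV}(q_{\tau-1},q_\tau)\big)\le\sum_{\tau\le t}\hat\ell_\tau+2h\cdot\#\{\text{marked copies}\}.$$

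To bound $\sum_{\tau\le t}\hat\ell_\tau$, start with no marked copies, so that $\hat\ell=b$, and insert them in order. Let $J$ be the activity interval of copy $i$, truncated at $t$. Inserting $i$ changes the sum by

$$\sum_{\tau\in J}(\ell_{\tau,i}-b_\tau)+\sum_{\tau\in J}(b_\tau-\hat\ell^{\rm old}_\tau).$$

By (4), the first sum is at most $h+3\bar r(n_i)+1$.

Earlier copies can stop during $J$, but none starts after $J$ begins. So $J$ splits into $\mathcal O(\Lambda)$ intervals, on each of which $\hat\ell^{\rm old}$ equals $b$ or the loss of a single copy. Since $|J|\le2n_i$, (3) and (8) bound the second sum by $\mathcal O(\Lambda)\bar r(n_i)$. Summing over the marked copies gives $\mathcal O(\Lambda^2)\bar r(N)$.

Finally, apply Lemma 3. We have $c_\tau(g[u]_\tau,u_\tau)=\ell_{\tau,i_\tau}$ except on the first $h$ steps of the phase and on $h$ steps per switch. ∎

### Large regret produces informative probes

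On a core with model $f$, define

$$d_t=b_t-c_t(f[v]_t,v_t)\le3,\qquad d(J)=\sum_{t\in J}d_t.$$

Let $J_0\subseteq H$ be an interval inside a core, and let $n$ be a power of two. Call $(s,n)$ a *witness in $J_0$* if there is a time $t^*<s+n$ with $s\le t^*$ and $[s,t^*]\subseteq J_0$ such that

$$d([s,t^*])\ge\bar r(n),\qquad d([s,t])\ge-2\bar r(n)\quad\text{for all }t\in[s,t^*].$$

The first condition forces $3n\ge\bar r(n)$, and so $n\ge h$ by (8).

**Lemma 6.** If $n$ is a power of two and $|J_0|\le n$, then

$$d(J_0)\le2\bar r(n)+4\sum_{\substack{(s,m)\text{ witness in }J_0\\ m\le n}}\frac{\bar r(m)}m.$$

*Proof.* Define

$$d_s^{(n)}=d_s-4\sum_{m\le n}\frac{\bar r(m)}m\,\mathbf 1[(s,m)\text{ is a witness in }J_0].$$

We show by induction on $n$ that $d^{(n)}(J)\le2\bar r(n)$ for every interval $J\subseteq J_0$ with $|J|\le n$. For $n\le2$, this follows from $d_t\le3\le\bar r(1)$.

Let $n\ge4$ and $d'=d^{(n/2)}$. Then $d'\le d^{(n/4)}\le d$. The induction hypothesis and the monotonicity of $\bar r(n)/\sqrt n$ give

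$$d'(J')\le2\bar r(n/4)\le\bar r(n)\quad\text{if }|J'|\le n/4,$$

$$d'(J')\le4\bar r(n/2)\le3\bar r(n)\quad\text{if }|J'|\le n.$$

Let $J=[t_1,t_2]$. If $d'(J)\le2\bar r(n)$, we are done. Otherwise $|J|>n/4$. For each of the first $n/4$ points $s$ of $J$,

$$d([s,t_2])\ge d'([s,t_2])=d'(J)-d'([t_1,s-1])>\bar r(n).$$

Moreover, for $s\le t\le t_2$,

$$d([s,t])\ge d'([s,t_2])-d'([t+1,t_2])>-2\bar r(n).$$

So these $n/4$ points are witnesses at scale $n$. It follows that $d^{(n)}(J)\le3\bar r(n)-\bar r(n)$. ∎

**Lemma 7.** With high probability over the simulations, the following holds for every witness $(s,n)$ with $n\le N$ and $s-h\in H$, and with end time $t^*$. There are a copy $i$ of scale $n$ launched at $s-h$ and a time $\tau_i\le t^*$ such that

- $X^i_{\tau_i}>\iota$, where $X^i_t:=\sum_{\tau=s}^t\|f[u^i]_\tau-g[u^i]_\tau\|^2$;
- if $i$ is marked, it is active throughout $[s-h,\tau_i]$.

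*Proof.* Fix $s$ in a core $Q$ with model $f$, and fix a scale $n$. Call a copy with these parameters *bad* if some $t\in Q\cap H\cap[s,s+n-1]$ satisfies

$$X^i_t\le\iota\qquad\text{and}\qquad\sum_{\tau=s}^t\big[c_\tau(f[u^i]_\tau,u^i_\tau)-c_\tau(f[v]_\tau,v_\tau)\big]>r(n). \tag{11}$$

Let $\mathbb P_g$ be the law of the copy, and let $\mathbb P_f$ be its law had it been simulated on $f$. Since $\mathcal C$ is closed under restriction, Definition 2 gives $\mathbb P_f(\text{bad})\le e^{-\iota}/4$.

Let $\sigma$ be the first time satisfying (11). The event $\{\sigma=t\}$ is determined by the copy's internal randomness and its outputs before $t$. Let $Z_t$ be the likelihood ratio $d\mathbb P_g/d\mathbb P_f$ of those outputs. For Gaussian noise, $Z_t^2e^{-X^i_{t-1}}$ is a $\mathbb P_f$-martingale with mean one. Optional stopping and the Cauchy–Schwarz inequality give

$$\mathbb P_g(\text{bad})=\mathbb E_f[Z_\sigma;\text{bad}]\le\big(e^\iota\,\mathbb P_f(\text{bad})\big)^{1/2}\le\tfrac12.$$

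There are $3\Lambda$ independent copies for each of at most $N\Lambda$ pairs $(s,n)$. With high probability, every pair has a copy that is not bad.

Let $i$ be such a copy for a witness. Whenever $t\le t^*$ and $X^i_t\le\iota$, Assumption 1 and (8) give

$$\sum_{\tau=s}^t(\ell_{\tau,i}-b_\tau)\le r(n)+L\sqrt{n\iota}-d([s,t])\le\tfrac13\bar r(n)-d([s,t]). \tag{12}$$

At $t=t^*$, the right side is at most $-\frac23\bar r(n)$. By (3) and (8), the left side is at least $-\frac13\bar r(n)$. Hence $X^i_{t^*}>\iota$.

Let $\tau_i$ be the first time with $X^i_t>\iota$. For $t<\tau_i$, the right side of (12) is at most $\frac73\bar r(n)$. So rule (4) does not stop the copy before $\tau_i$. ∎

### The length of a phase

Condition on simulations for which Lemma 7 holds. The witnesses are now fixed, and the marks remain independent.

For $W=[t_1,t_2]\subseteq H$, let $\mu(W)$ be the sum of $\pi_n$ over all pairs $(s,n)$, $n\le N$, that are witnesses in $Q\cap[t_1+h,t_2]$ for some core $Q$. Cut $H$ from left to right into *windows*, ending each window as soon as $\mu\ge1$. The last window may be incomplete.

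**Lemma 8.** With high probability over the marks, on the event of Lemma 4, the phase meets only $\mathcal O(\Lambda)$ windows.

*Proof.* Fix a complete window $W$. For each of its witnesses, choose a copy $i$ from Lemma 7.

Call $t\in[s,\tau_i]$ *clean* if no marked copy later than $i$ in the order has a lifetime meeting $[t-h,t]$. If $i$ is marked and $t$ is clean, then $u_{t-h:t}=u^i_{t-h:t}$. By (10), each $t$ is clean with probability at least $3/4$, independently of the mark of $i$.

By Markov's inequality, with probability at least $1/2$ the clean times carry at least half of the sum $X^i_{\tau_i}$. Call $i$ *successful* if this happens and $i$ is marked. A successful copy contributes more than $\iota/2$ to $X_{Q\cap W}(g)$.

Let $Z$ count the successful chosen copies, and let $Y\ge Z$ count the marked ones. With $\mu=\mu(W)\ge1$, we have $\mathbb EZ\ge\mu/2$ and $\mathbb EY^2\le\mu+\mu^2\le2\mu^2$. Therefore

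$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac18.$$

This event depends only on the marks of copies launched in $W$. So the events for different windows are independent.

In case (a), one success ends the phase, by Lemma 4(ii). In case (b) there is a single core, so contributions add up, and $\lceil32\beta/\iota\rceil=\mathcal O(\Lambda)$ successes end the phase. A Chernoff bound completes the proof. ∎

### Completing the proof of Proposition 1

There are at most $T$ phases. Lemmas 5, 7 and 8 together fail with probability at most $5\cdot2^{-\Lambda}$ per phase. So they hold in all phases, along with Lemma 4, with probability at least $1-\delta$.

Let $\hat H\subseteq H$ be the times that a phase actually occupies. Write

$$\Sigma=\sum_{Q\cap\hat H\ne\emptyset}\bar r(|Q\cap\hat H|),$$

where the sum is over cells. We split the regret at each time as

$$\underbrace{c_t(z_t,u_t)-c_t(g[u]_t,u_t)}_{\text{model error}}+\underbrace{c_t(g[u]_t,u_t)-b_t}_{\text{probing and switching}}+\underbrace{b_t-c_t(F_t(v_{1:t}),v_t)}_{\text{benchmark gap}}.$$

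*Model error.* Omit the last step of the phase. Then Lemma 4(ii) gives $X(g)\le16\beta$ on each core. Together with (2), a core $Q$ contributes at most

$$1+L(1+4\sqrt\beta)\sqrt{|Q\cap\hat H|}.$$

A singleton contributes at most one. The total is $\mathcal O(\Sigma)$.

*Probing and switching.* By Lemma 5, the total is $\mathcal O(\Lambda^2)\bar r(N)$.

*Benchmark gap.* This term is at most $3$ on a singleton and at most $d_t+L\varepsilon_t$ on a core. By (2), the singletons and the terms $L\varepsilon_t$ contribute $\mathcal O(\Sigma)$.

To bound the sum of the $d_t$, take a window $W$ and discard the first $h$ points and the last point of $W\cap\hat H$. The witnesses in what remains have total $\pi$-weight below one. Since $r(n)^2/n\le r(N)^2/N$,

$$\frac{\bar r(n)}n\le36\Lambda^2\,\bar r(N)\,\pi_n.$$

Apply Lemma 6 to the remaining part of each core, with $n$ the least power of two not smaller than its length. The window contributes $\mathcal O(\Sigma+\Lambda^2\bar r(N))$. By Lemma 8, the whole phase contributes $\mathcal O(\Lambda\Sigma+\Lambda^3\bar r(N))$.

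Now let $E$ be the epoch containing the phase. Its earlier phases include complete ones of lengths $1,2,\dots,N/2$, so $N\le|E|$. By subadditivity, both $\Sigma$ and $\bar r(N)$ are at most $\sum_Q\bar r(|Q\cap E|)$, summed over the cells that meet $E$.

Each finished phase either doubles $N$ or shrinks $\mathcal S$ by a third. So $E$ has $\mathcal O(\Lambda)$ phases, and its regret is $\mathcal O(\Lambda^4)\sum_Q\bar r(|Q\cap E|)$.

Each cell meets at most two epochs, by Lemma 4(i), and each $I_i$ contains at most $h+1$ cells. Summing over epochs gives

$$R_{T'}(v)\le\mathcal O(\Lambda^4)(h+1)\sum_i\bar r(|I_i|)=\mathcal O(\Lambda^7)\sum_ir(|I_i|).\qquad\blacksquare$$

## Appendix C: Proof of Corollary 1

**The problem class.** Let $\mathcal U$ be the ball of radius $h\kappa^2$, and put $\phi_t=(u_{t-h:t-1},w_{t-h:t-1})$. By stability,

$$z_t=\Theta_t\phi_t+\widetilde{\mathcal O}(1/T).$$

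The blocks of $\Theta_t$ are the matrices $C_tA_{t-1}\cdots A_{t-k+1}B_{t-k}$, $k\le h$, and their analogues with $B_{t-k,w}$.

Let $\mathcal F$ consist of the maps $\phi\mapsto\Theta\phi$, with $\Theta$ in a $1/T$-net of a ball of radius $\widetilde{\mathcal O}(1)$ containing every possible $\Theta_t$. Then $\log|\mathcal F|=\widetilde{\mathcal O}(1)$.

All true and predicted outputs lie in a ball of radius $\widetilde{\mathcal O}(1)$. Compose each cost with projection onto this ball, shift it and rescale it. Assumption 1 then holds with $L=\widetilde{\mathcal O}(1)$, and the costs remain convex on the ball.

Let $\mathcal C$ consist of the records with such costs and disturbances in which, on $I^\circ$, $v$ follows a DAC policy with $\|M_t^{[k]}\|\le\kappa$ and path length at most one. This class is closed under restriction.

**A base controller.** For each $\Theta\in\mathcal F$, we first define an input sequence $u^\Theta$ suited to the plant $\Theta$. Let $\tilde c_t(M)$ be the cost on that plant when the gain $M$ has been used on the last $h+1$ steps. After the first $2h$ steps this function is available, convex and $\widetilde{\mathcal O}(1)$-Lipschitz. Run projected gradient descent on it with step size $\eta=n^{-1/2}$, as in [2].

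By [22], with diameter $D$ and gradient bound $G$, the regret on any prefix against gains of path length $P$ is $\mathcal O(D(D+P)/\eta+\eta G^2n)$. For $P\le1$ this is $\widetilde{\mathcal O}(\sqrt n)$. The actual costs differ from the $\tilde c_t$ by $\widetilde{\mathcal O}(1)$ times the path length of the gains. That path length is $\widetilde{\mathcal O}(\sqrt n)$ for the iterates and at most one for the benchmark.

Thus $u^\Theta$ has regret $\widetilde{\mathcal O}(\sqrt n)$ on the plant $\Theta$. It depends only on $(w_t,c_t)$. Let $\ell_{t,\Theta}$ be its cost on that plant.

Next we combine these sequences, using the confidence sets and rare updates of [23]. Let $G_t=I+\sum_{\tau<t}\phi_\tau\phi_\tau^\top$, summed over the core. Start a new stage whenever $\det G_t$ exceeds twice its value at the start of the current stage. There are $\widetilde{\mathcal O}(1)$ stages.

At the start $t_0$ of a stage, keep the models whose past squared error is within $\beta$ of the minimum. During the stage, apply Lemma 1 to these models with the losses $\ell_{t,\Theta}$. If it selects $\hat\Theta_t$, apply $u_t^{\hat\Theta_t}$. Use confidence level $1/100$ throughout.

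Let $\Theta^*$ be the true model. By (9), it is always kept, and every kept $\Theta$ satisfies

$$\sum_{\tau<t_0}\|(\Theta-\Theta^*)\phi_\tau\|^2\le4\beta.$$

The determinant condition implies $G_t\preceq2G_{t_0}$ within a stage. Hence

$$\|(\hat\Theta_t-\Theta^*)\phi_t\|^2\le\widetilde{\mathcal O}(1)\,\phi_t^\top G_t^{-1}\phi_t.$$

The elliptical potential inequality [23] states that $\sum_t\min\{1,\phi_t^\top G_t^{-1}\phi_t\}\le2\ln\det G_{\rm final}$, which is $\widetilde{\mathcal O}(1)$.

Except on $h$ steps per switch and per stage, the actual cost is at most

$$\ell_{t,\hat\Theta_t}+\min\{1,L\|(\hat\Theta_t-\Theta^*)\phi_t\|\}.$$

By the Cauchy–Schwarz inequality and Lemma 1, the cost of any prefix is at most $\sum_t\ell_{t,\Theta^*}+\widetilde{\mathcal O}(\sqrt n)$, with probability at least $7/8$. So this is a base controller with rate $r(n)=\widetilde{\mathcal O}(1)\sqrt n$.

**The partition.** Let $V(I)$ be the variation of the system matrices within $I$. For $t,t'\in I^\circ$, telescoping the matrix products and using stability gives $\|\Theta_t-\Theta_{t'}\|\le\widetilde{\mathcal O}(1)V(I)$. Taking the net point nearest to one of these matrices, we get

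$$\varepsilon_t\le\widetilde{\mathcal O}(V(I)+1/T).$$

So, for large $T$, condition (2) holds whenever $V(I)\sqrt{|I|}\le1/K_2$, for a suitable $K_2=\widetilde{\mathcal O}(1)$. Smaller $T$ are absorbed in the constant.

There are two ways to obtain such intervals.

- Cutting at every change gives $\Gamma_T+1$ intervals.
- Alternatively, cut whenever the length would exceed $n$ or the variation would exceed $1/(K_2\sqrt n)$. This gives at most $1+T/n+K_2V_T\sqrt n$ intervals. For $n=\min\{T,\lceil(T/V_T)^{2/3}\rceil\}$, that is $\widetilde{\mathcal O}(1+V_T^{2/3}T^{1/3})$.

At most $P_T$ further cuts make the benchmark's path length at most one on each interval. Theorem 1 now gives the result. ∎

## Appendix D: Proof of Theorem 2

Put

$$k=\lceil\Gamma/2\rceil,\qquad m=\Big\lfloor\frac{T-1}k\Big\rfloor,\qquad \Delta=m^{-\alpha/(4-3\alpha)},\qquad \epsilon=\Delta^{2(1-\alpha)/\alpha}.$$

Since $\alpha<2/3$, these satisfy

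$$\epsilon\le\Delta,\qquad \epsilon m=\frac1{\epsilon\Delta}=m^{\alpha'},\qquad \frac1{\epsilon\Delta^2}\le m. \tag{13}$$

**Part 1.** If $n\le\Delta^{-2/\alpha}$, always apply $u=1$. The regret is at most $\epsilon n+1\le n^\alpha+1$.

Otherwise, apply independent uniform inputs from $\{0,1\}$ for $n_0=\mathcal O(\Delta^{-2}\log(1/\delta))$ steps. The variables $2(2u_t-1)y^{(1)}_{t+1}$ are independent and sub-Gaussian, with mean $\theta$. With probability at least $1-\delta$, their average is within $\Delta/2$ of $\theta$, and so identifies it. Then apply the optimal constant input. The regret is $\mathcal O(n_0)$, and $\Delta^{-2}\le n^\alpha$.

**Part 2, upper bound.** The constant input $u=1$ has regret at most $\epsilon T+1=\mathcal O(\Gamma^{1-\alpha'}T^{\alpha'})$.

**Part 2, lower bound.** Take the benchmark $v_t=\mathbf 1[\theta_t=-\Delta]$. We will ensure that it moves at most $\Gamma$ times. The regret is then at least

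$$\sum_{t<T}\Big(\epsilon u_t\mathbf 1[\theta_t=\epsilon]+\Delta(1-u_t)\mathbf 1[\theta_t=-\Delta]+|u_t-u_{t-1}|\Big)-\Gamma. \tag{14}$$

Every summand is nonnegative. We allow the controller to see $y_t$ before choosing $u_t$.

*The environment.* Let $\omega=\lceil\log_2T\rceil+1$ and

$$l=\Big\lfloor\frac1{64\,\omega^3\epsilon\Delta^2}\Big\rfloor.$$

Since $\Gamma\le T^d$, for large $T$ we have $2\le l\le m$ and $16\Delta^2\omega^3\le1/16$.

Divide time into $k$ segments of length $m$. Each segment begins with $J=\lfloor m/l\rfloor$ blocks of length $l$. Choose the gains independently in each segment, as follows.

- With probability $1/2$, the gain is $\epsilon$ throughout. Call this case $0$.
- Otherwise, choose $j\in[1,J]$ uniformly. The gain changes from $\epsilon$ to $-\Delta$ at the start of block $j$ and stays there until the segment ends. Call this case $j$.

The gain stays unchanged after the last segment. The gain and the benchmark each change at most $2k-1\le\Gamma$ times.

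In each block, use an independent copy of the random walk of [16]. Number the positions $1,\dots,l$. Let $\rho(i)$ be $i$ with its lowest binary one removed, and set

$$\zeta_0=0,\qquad \zeta_i=\zeta_{\rho(i)}+\xi_i,\qquad \xi_i\sim\mathcal N\big(0,1/(8\omega^2)\big)\ \text{i.i.d.}$$

The noise in the output that follows the input at position $i$ is $\zeta_i$. Outside the blocks the noise is zero.

Each $\zeta_i$ is a sum of at most $\omega$ increments. Also, for each $i'$, at most $\omega$ indices $i$ satisfy $\rho(i)<i'\le i$, one for each position of the lowest binary one.

*One segment.* Condition on the history before the segment. Let $U_j$ be the sum of the inputs in block $j$, and let $S_j$ be the sum of $|u_t-u_{t-1}|$ over that block. Suppose first that

$$\sum_j\mathbb E_0[\epsilon U_j+S_j]>\epsilon Jl/4.$$

Then case $0$ alone contributes at least $\epsilon Jl/8\ge\epsilon m/16$ to the expectation of (14).

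Otherwise, averaged over $j$, we have $\mathbb E_0U_j\le l/4$ and $\mathbb E_0S_j\le\epsilon l/4$. Cases $0$ and $j$ agree before block $j$.

Within that block, index the inputs and the resulting noisy outputs by position, as $\tilde u_i$ and $\tilde y_i$, with $\tilde u_0=\tilde y_0=0$. Then

$$\tilde y_i-\tilde y_{\rho(i)}=\theta(\tilde u_i-\tilde u_{\rho(i)})+\xi_i.$$

Since the inputs lie in $[0,1]$,

$$\sum_i(\tilde u_i-\tilde u_{\rho(i)})^2\le\sum_i\ \sum_{\rho(i)<i'\le i}|\tilde u_{i'}-\tilde u_{i'-1}|\le\omega(1+S_j).$$

The two gains differ by at most $2\Delta$. By the chain rule, the divergence between the laws of the history up to the end of block $j$ satisfies

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)\le16\Delta^2\omega^3(1+\mathbb E_0S_j).$$

By the choice of $l$, its average over $j$ is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$. So the average of $\mathbb E_jU_j$ is at most $l/2$, and the cases $j\ge1$ contribute at least $\Delta l/4$.

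In both situations, (13) shows that the segment contributes $\Omega(m^{\alpha'}/\omega^3)$.

*Conclusion.* Summing over the segments, the expected regret is at least

$$\Omega(km^{\alpha'}/\omega^3)-\Gamma=\Omega\big(\Gamma^{1-\alpha'}T^{\alpha'}/\log^3T\big).$$

Each $\zeta_i$ has variance at most $1/(8\omega)$. Hence all noise values lie in $[-1,1]$, except with probability at most $2T^{-3}$. The regret is always $\mathcal O(T)$ in absolute value, so discarding that event changes the expectation by $o(1)$. Some fixed gain sequence and bounded noise sequence therefore attain the bound. ∎
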